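# Prophet Inequality with Jointly Determined Rewards, with Application to Multi-Sided Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-sided market of Truong and Wang (2019), a reward belongs to a pair of independently arriving agents, so rewards that share an agent are correlated. We ask how much this correlation can cost when a reward belongs to $d$ agents. A platform observes independent signals with known distributions in a known order, and each reward is guaranteed by at most $d$ of the signals seen so far. If one reward can be collected, the optimal competitive ratio is exactly $1/(d+1)$. If each reward consumes one unit each of at most $L$ capacitated resources, a bid-price policy earns an $\Omega(1/(dL\log(L+1)))$ fraction of the fractional hindsight optimum. This is optimal against that benchmark up to the logarithm. The proof rests on a maximal inequality for martingales whose signals are slightly resampled.

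We apply these results to markets in which agents have independent types and given capacities, and a team of at most $d$ agents can be formed only when its last member arrives. The optimal ratio against the prophet lies between $\Omega(1/(d^2\log d))$ and $O(1/d^2)$. The upper bound uses capacities up to $d/4$ and holds even when demand is deterministic. By contrast, $1/d$ is attainable when supply is fixed. We make no claim about running time.

## 1. Introduction

A gambler who must stop on one of several independent, non-negative rewards can secure half of their expected maximum (Krengel and Sucheston 1978). For $T$ arbitrarily dependent rewards, only a fraction $1/T$ can be guaranteed (see Hill and Kertz 1992). A guarantee that holds over long horizons therefore needs some structure in the dependence.

Truong and Wang (2019) study a market with such a structure. Supply units arrive at random and wait, demand units arrive at random and must be served at once, and the reward of a match depends on both units. Their algorithm is $1/4$-competitive. It loses one factor of two in routing demand to a random set of supply units, and another in deciding which demand to admit.

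We ask whether losses of these two kinds really multiply, and how they grow with the number of parties to a match. A task may need a worker, a vehicle and a site, each of which becomes available at random. If a match has $d$ parties and only demand is random, the ratio $1/d$ is attainable (Correa et al. 2022). What can be guaranteed when all $d$ parties are random?

There are two obstacles. First, the deterministic linear program used by Truong and Wang, extended to $d$ sides, can overestimate the prophet's reward by a factor exponential in $d$ (Section 5.2). Second, the opportunity cost of a waiting agent rises whenever a good partner arrives. Prices thus fluctuate like martingales. The usual duality argument charges the prophet the highest price ever reached, and the expected maximum of a non-negative martingale is not bounded by any constant times its mean.

We make four contributions. All assume observed, independent signals or types, with known distributions and a known order.

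- **One match.** When each reward is guaranteed by at most $d$ signals and one reward can be collected, the optimal ratio is $1/(d+1)$ (Theorem 1). For a single match in the market of Truong and Wang, it is exactly $1/3$.
- **A maximal inequality.** Resample each signal with probability $\delta$. A power mean of a martingale's maximum over this resampling has expectation $O(1/\delta)$ times the martingale's mean, for any fixed exponent in $[1/2,1)$ and any horizon (Proposition 2).
- **Many resources.** When each request uses at most $L$ resources, a bid-price policy earns an $\Omega(1/(dL\log(L+1)))$ fraction of the fractional hindsight optimum. No algorithm guarantees more than $2/(L(d+1))$ of it (Theorem 2 and Proposition 3).
- **Multi-sided markets.** For teams of at most $d$ capacitated agents, the optimal ratio against the ordinary, integral prophet is $d^{-2}$ up to a factor $O(\log d)$ (Theorem 3). In this model the two losses do multiply.

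The positive results include unit capacities. For that special case our upper bound is only $1/d$, and we do not determine the correct power of $d$.

## 2. Literature Review

Four lines of work bear on our results.

### 2.1. Prophet Inequalities with Dependent Rewards

Truong and Wang (2019) obtain the ratio $1/(1+\bar{\mathcal T})$ when arrivals are independent given an observed state process and their conditional probabilities always sum to at most $\bar{\mathcal T}$. We need no bound on arrivals. Immorlica, Singla and Waggoner (2020) treat sparse linear functions of hidden independent variables. Our signals are observed, and our rewards may be nonlinear.

The closest stopping model is that of Mauras, Mohan and Reiffenhäuser (2024). They obtain a constant ratio when each value is a subadditive function of the independent signals seen so far. In our setting signals can be complements, since a team may be worthless if one member is missing. The property that drives Theorem 1 is the *$d$-critical* condition from offline auctions with interdependent values. A factor $d+1$ also appears there, as the cost of truthfulness (Eden, Goldner and Zheng 2022; Eden et al. 2024).

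### 2.2. Two-Sided Matching

Dickerson et al. (2018) study i.i.d. arrivals on both sides. Ezra et al. (2020) obtain $1/2$ for vertex arrivals in general graphs when the weights revealed by different arrivals are independent. Arnosti et al. (2026) obtain the optimal ratio $1/2$ in stationary markets with abandonment, where rewards depend on both types. These papers concern pairs. We know of no earlier guarantee that is inverse polynomial in $d$ for teams of $d$ random agents with general non-stationary distributions.

### 2.3. Network Revenue Management and Hypergraph Matching

With fixed resources and independent requests that each use at most $L$ resources, the ratio $1/(L+1)$ is attainable (Ma et al. 2020; Correa et al. 2022). MacRury, Nuti and Vondrák (2026) extend this ratio to matchoids. Jiang (2023) attains it under Markovian correlation, against the optimal *online* policy.

Our policy is Jiang's bid-price recursion with the whole history as the state, and Proposition 1 is essentially his. Our contribution is the comparison with the prophet. Our main hard instance builds on the coin-guessing construction of Tröbst and Udwani (2024), which by itself gives a bound of order $1/d$.

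### 2.4. Martingale Inequalities

The proof of Proposition 2 combines two classical methods. One uses a potential that depends on a martingale and its running maximum (e.g., Burkholder 2002). The other is the Minkowski induction used to prove hypercontractivity (Bonami 1970; Beckner 1975). That a certificate of size $d$ survives noise of rate about $1/d$ is familiar from the analysis of Boolean functions (e.g., Lovett, Wu and Zhang 2020).

## 3. Prophet Inequality with Jointly Determined Rewards

### 3.1. Problem Formulation

Write $[k]=\{1,\dots,k\}$. There are $T$ periods and independent *signals* $\theta_1,\dots,\theta_T$ with finite supports. A *sample path* is a point $\theta$ in the product of the supports. Let $S_t=(\theta_1,\dots,\theta_t)$, with $S_0$ empty.

There are finitely many resources, and resource $a$ has integer capacity $c_a\ge1$. In period $t$ the platform observes $\theta_t$ and then irrevocably accepts or rejects request $t$. Acceptance earns $X_t=X_t(S_t)\ge0$ and consumes one unit of each resource in a set $A_t$, where $1\le |A_t|\le L$.

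The distributions, reward functions, capacities and sets $A_t$ are known. Signals may be constant, so several consecutive requests can be based on the same information.

**Definition 1.** The rewards have *order $d$* if, for every $t$ and every sample path $\theta$, there is a set $f\subseteq[t]$ with $|f|\le d$ such that
$$X_t(\theta')\ge X_t(\theta)\quad\text{whenever $\theta'$ agrees with $\theta$ on $f$.}$$
We call $f$ a *certificate*.

Any maximum of non-negative functions of at most $d$ signals each has order $d$. Such a reward may depend on every past signal, and one signal may affect every later reward. Independent rewards have order one. From now on, rewards have order $d\ge1$.

### 3.2. Definition of Competitive Ratios

An online algorithm $\mathsf{ON}$ decides on request $t$ using $S_t$ and its own randomness, and earns $V^{\mathsf{ON}}$ in total. The offline algorithm $\mathsf{OFF}$ knows $\theta$ and accepts a best feasible set of requests, earning $V^{\mathsf{OFF}}$. We call $\mathsf{ON}$ *$c$-competitive* if $\mathbb E[V^{\mathsf{ON}}]\ge c\,\mathbb E[V^{\mathsf{OFF}}]$ on every instance of the class considered.

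The following standard example limits what can be expected (see Hill and Kertz 1992).

**Example 1.** Let $Y_1,\dots,Y_d$ be independent, each equal to $1/\epsilon$ with probability $\epsilon$ and to $0$ otherwise. Put $M_0=1$ and $M_j=Y_1\cdots Y_j$. These rewards have order $d$ and form a martingale. A rule that collects at most one of them as they are revealed therefore earns at most $1$ in expectation. However,
$$\mathbb E\Big[\max_{0\le j\le d}M_j\Big]=\sum_{j=0}^{d-1}\epsilon^{-j}\epsilon^j(1-\epsilon)+1=1+d(1-\epsilon).$$

### 3.3. Offline Algorithm and Its Upper Bound

On each sample path, $V^{\mathsf{OFF}}$ is at most the fractional hindsight optimum
$$V^{\mathsf{LP}}=\max\Big\{\sum_t X_tx_t:\ \sum_{t:\,a\in A_t}x_t\le c_a\ \text{ for all }a,\quad 0\le x_t\le1\Big\}.\tag{1}$$

## 4. Online Algorithm

Define bid prices $h_{a,t}$ and surpluses $g_t$ backward from period $T$:
$$h_{a,t}=\frac1{c_a}\,\mathbb E\Big[\sum_{u>t:\ a\in A_u}g_u\ \Big|\ S_t\Big],\qquad g_t=\Big(X_t-\sum_{a\in A_t}h_{a,t}\Big)^+.\tag{2}$$
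The bid-price policy $\mathsf{BP}$ accepts request $t$ exactly when $g_t>0$ and every resource in $A_t$ has a unit left. Let
$$U=\sum_{t=1}^T\mathbb E[g_t].$$

**Proposition 1.** $\mathbb E[V^{\mathsf{BP}}]\ge U$.

*Proof.* Let $I_t$ indicate that request $t$ is accepted. Let $n_{a,u}$ be the number of units of $a$ sold before period $u$. The indicator $I_t$ is a function of $S_t$, and $I_tX_t=I_t(g_t+\sum_{a\in A_t}h_{a,t})$. Substituting (2) and exchanging the sums gives
$$\mathbb E[V^{\mathsf{BP}}]=\mathbb E\Big[\sum_u g_u\Big(I_u+\sum_{a\in A_u}\frac{n_{a,u}}{c_a}\Big)\Big].$$
If $g_u>0$, then either $I_u=1$ or $n_{a,u}=c_a$ for some $a\in A_u$. In both cases the coefficient of $g_u$ is at least one. ∎

### 4.1. Performance Guarantee

It remains to bound the offline reward by a multiple of $U$. We use two methods. The first deletes one signal at a time and gives the exact constant for a single unit. The second resamples all signals slightly and applies to any network.

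#### 4.1.1. Deletion method for a single unit

Suppose that there is one resource, of capacity one, and drop the index $a$. Put $W_t=h_t+g_t$ for $t\ge1$, and $W_0=h_0=U$. Then (2) becomes the optimal-stopping recursion
$$h_T=0,\qquad W_t=\max(X_t,h_t),\qquad h_{t-1}=\mathbb E[W_t\mid S_{t-1}].\tag{3}$$
Also, $\mathbb E[W_i]=\sum_{t\ge i}\mathbb E[g_t]$ for $i\ge1$.

**Lemma 1.** $\sum_{i=1}^T\mathbb E[(W_i-W_{i-1})^+]\le dU$.

*Proof.* Let $X_t^i$ be the minimum of $X_t$ over all values of $\theta_i$, with the other signals held fixed. If $i$ lies outside a certificate for $X_t$, then $X_t^i=X_t$. Hence, on every sample path,
$$\#\{i:X_t^i<X_t\}\le d.\tag{4}$$

Run (3) with the rewards $X^i_t$ to obtain $h_t^i$, $W_t^i$ and $g_t^i=(X_t^i-h_t^i)^+$. By independence, the conditional expectation in (3) integrates out $\theta_t$ against a fixed distribution. Backward induction then shows that $h_t^i\le h_t$, that $W_t^i\le W_t$, and that neither $h_t^i$ nor $W_t^i$ depends on $\theta_i$.

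In particular, $W_i^i$ is a function of $S_{i-1}$, so
$$W_i^i=\mathbb E[W_i^i\mid S_{i-1}]\le h_{i-1}\le W_{i-1}.$$
Since also $W_i^i\le W_i$,
$$\mathbb E[(W_i-W_{i-1})^+]\le\mathbb E[W_i-W_i^i]=\sum_{t\ge i}\mathbb E[g_t-g_t^i].$$
If $X_t^i=X_t$, then $g_t^i\ge g_t$, because $h_t^i\le h_t$. Thus $g_t-g_t^i\le g_t\mathbf 1(X_t^i<X_t)$. Summing over $i$ and using (4) proves the lemma. ∎

**Theorem 1.** *With one resource of capacity one and rewards of order $d$,*
$$\mathbb E[V^{\mathsf{BP}}]\ge\frac{1}{d+1}\,\mathbb E\big[\max_tX_t\big].$$
*No online algorithm guarantees a larger constant.*

*Proof.* We have $\max_tX_t\le\max_tW_t\le W_0+\sum_i(W_i-W_{i-1})^+$. By Lemma 1, the right side has expectation at most $(d+1)U$. Proposition 1 gives the inequality. Example 1 with $\epsilon\to0$ gives tightness. ∎

#### 4.1.2. Resampling method for many resources

Lemma 1 uses the fact that deleting a signal lowers every price. This fails in a network. Lowering one price can raise the surplus of another request, and with it the prices of other resources.

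We will instead use only that prices are dominated by martingales. A reward with a small certificate usually survives a slight resampling of the signals, so the prices must cover it on most nearby sample paths. We show that a martingale cannot afford to be large so robustly.

Fix $\delta,\gamma\in(0,1]$, and put $p=1+\gamma$ and $q=1/p\in[1/2,1)$. Write $\|Z\|_p=(\mathbb E[|Z|^p])^{1/p}$. Obtain $\theta'$ from $\theta$ by replacing each signal, independently with probability $\delta$, by a fresh draw from its distribution.

**Lemma 2.** *Let $Z\ge0$ take finitely many values and satisfy $\mathbb E[Z]-1\le\delta\gamma\,\mathbb E[(\sqrt Z-1)^2]$. Then*
$$\big\|(1-\delta)Z^q+\delta\,\mathbb E[Z^q]\big\|_p\le1.$$

*Proof.* By the triangle inequality, the norm is at most $(1-\delta)(\mathbb E[Z])^q+\delta\,\mathbb E[Z^q]$. Concavity gives $(\mathbb E[Z])^q\le1+q(\mathbb E[Z]-1)$. The weighted AM–GM inequality, with weights $2q-1$ and $2(1-q)$, gives
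$$Z^q\le(2q-1)Z+2(1-q)\sqrt Z=1+q(Z-1)-(1-q)(\sqrt Z-1)^2.$$
This is the refined Young inequality of Kittaneh and Manasrah (2010). Since $1-q=q\gamma$, the norm is at most
$$1+q\Big(\mathbb E[Z]-1-\delta\gamma\,\mathbb E[(\sqrt Z-1)^2]\Big)\le1.\qquad∎$$

Let $(\pi_t)_{t=0}^T$ be a non-negative martingale with respect to $(S_t)$, with $\pi_0>0$. Define
$$R_t=\max_{u\le t}\pi_u,\qquad \beta=\frac{\delta\gamma}{10},\qquad B_t=\pi_t+\beta\Big(R_t+\frac{\pi_t^2}{R_t}\Big).$$
Since $\pi_t\le R_t$ and $\beta\le1/10$,
$$\beta R_t\le B_t\le\tfrac65R_t.\tag{5}$$

**Lemma 3.** $\mathbb E[B_t-B_{t-1}\mid S_{t-1}]\le\delta\gamma\,\mathbb E\big[(\sqrt{B_t}-\sqrt{B_{t-1}})^2\mid S_{t-1}\big]$.

*Proof.* Fix $S_{t-1}$. Write $x=\pi_{t-1}$, $R=R_{t-1}$ and $y=\pi_t$, so that $0\le x\le R$ and $R_t=\max(R,y)$. For $z\ge0$ let
$$H(z)=R+\frac{z^2-((z-R)^+)^2}{R}.$$
This function is increasing. It equals $R+z^2/R$ for $z\le R$, and $2z$ for $z\ge R$. Hence $B_t=y+\beta H(y)$ and $B_{t-1}=x+\beta H(x)$. Put
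$$D=H(y)-H(x)-\frac{2x}{R}(y-x)=\frac{(y-x)^2-((y-R)^+)^2}{R}.$$
The martingale property gives $\mathbb E[B_t-B_{t-1}\mid S_{t-1}]=\beta\,\mathbb E[D\mid S_{t-1}]$.

We claim that $D\le2(y-x)^2/R_t$. This is clear if $y\le R$. If $y>R$, then $y-R\ge(1-R/y)(y-x)\ge0$, so
$$D\le\frac{(y-x)^2}{R}\Big(1-\big(1-\tfrac Ry\big)^2\Big)\le\frac{2(y-x)^2}{y}.$$

Because $H$ is increasing, $|y-x|\le|B_t-B_{t-1}|$. By (5), $(\sqrt{B_t}+\sqrt{B_{t-1}})^2\le\frac{24}5R_t$. Therefore
$$D\le\frac{2(B_t-B_{t-1})^2}{R_t}\le\frac{48}5\big(\sqrt{B_t}-\sqrt{B_{t-1}}\big)^2.$$
The lemma follows, since $\frac{48}5\beta\le\delta\gamma$. ∎

**Proposition 2 (maximal inequality under resampling).** *Let $(\pi_t)$ be a non-negative martingale with respect to $(S_t)$, and let $\pi^*=\max_{0\le t\le T}\pi_t$. Then*
$$\mathbb E\Big[\Big(\mathbb E\big[\pi^*(\theta')^q\mid\theta\big]\Big)^{1/q}\Big]\le\frac{12}{\delta\gamma}\,\pi_0.$$

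*Proof.* If $\pi_0=0$, the martingale vanishes. Otherwise define $G_t=\mathbb E[B_t(\theta')^q\mid\theta]$, which is a function of $S_t$. We show that $(G_t^p)$ is a supermartingale.

For each history $s$ of length $t-1$, let $Z_s(\theta_t)=B_t(s,\theta_t)/B_{t-1}(s)$. By independence, $\theta_t$ has the same distribution after every history. Dividing Lemma 3 by $B_{t-1}(s)$ thus shows that $Z_s$ satisfies the hypothesis of Lemma 2.

Let $S'_{t-1}$ be the first $t-1$ coordinates of $\theta'$. Conditioning on them gives
$$G_t=\sum_s\mathbb P(S'_{t-1}=s\mid S_{t-1})\,B_{t-1}(s)^q\,\Big((1-\delta)Z_s(\theta_t)^q+\delta\,\mathbb E[Z_s^q]\Big).$$
Fix $S_{t-1}$ and take the $p$-norm over $\theta_t$. Minkowski's inequality and Lemma 2 yield
$$\big(\mathbb E[G_t^p\mid S_{t-1}]\big)^{1/p}\le\sum_s\mathbb P(S'_{t-1}=s\mid S_{t-1})\,B_{t-1}(s)^q=G_{t-1}.$$
Hence $\mathbb E[G_T^p]\le G_0^p=B_0\le\frac65\pi_0$. By (5), $\pi^*\le B_T/\beta$. The quantity to be bounded is therefore at most $\mathbb E[G_T^p]/\beta\le12\pi_0/(\delta\gamma)$. ∎

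We now use Proposition 2 to turn the bid prices into a feasible dual solution of (1) on every sample path.

**Theorem 2.** *If rewards have order $d$ and each request uses at most $L$ resources, then*
$$\mathbb E[V^{\mathsf{BP}}]\ \ge\ \frac{\mathbb E[V^{\mathsf{LP}}]}{162\,d\,(L+1)\log_2(L+1)}.$$

*Proof.* Put $K=L+1$, $\delta=1/(3d)$ and $\gamma=1/\log_2K$.

For the analysis only, give each request a private resource of capacity one, and let $A_t^+$ be $A_t$ together with this resource. The constraint $x_t\le1$ in (1) is then a capacity constraint. For every resource $a$, original or private, define the martingale
$$\pi_{a,u}=\frac1{c_a}\,\mathbb E\Big[\sum_{t:\ a\in A_t^+}g_t\ \Big|\ S_u\Big].$$
Since $|A_t^+|\le K$, we have $\sum_ac_a\pi_{a,0}\le KU$.

For an original resource, $\pi_{a,t}\ge h_{a,t}$. For the private resource of request $t$, $\pi_{a,t}=g_t$. So on every sample path,
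$$X_t\le g_t+\sum_{a\in A_t}h_{a,t}\le\sum_{a\in A_t^+}\pi_a^*.\tag{6}$$

Define $N_a(\theta)=\big(\mathbb E[\pi_a^*(\theta')^q\mid\theta]\big)^{1/q}$. Fix $\theta$, $t$ and a certificate for $X_t$ at $\theta$. With probability at least $1-d\delta=2/3$, no signal of the certificate is resampled, and then $X_t(\theta')\ge X_t(\theta)$. Consequently,
$$\tfrac23X_t(\theta)^q\le\mathbb E[X_t(\theta')^q\mid\theta]\le\sum_{a\in A_t^+}N_a^q\le K^{1-q}\Big(\sum_{a\in A_t^+}N_a\Big)^q.$$
The second inequality uses (6) at $\theta'$ and the subadditivity of $z\mapsto z^q$. The third is Hölder's inequality.

Raise both ends to the power $p\le2$. Since $K^{(1-q)p}=K^\gamma=2$ and $(3/2)^p\le9/4$,
$$X_t(\theta)\le\frac92\sum_{a\in A_t^+}N_a(\theta).$$
Multiplying by any feasible $x_t$ in (1) and summing gives $V^{\mathsf{LP}}\le\frac92\sum_ac_aN_a$. By Proposition 2,
$$\mathbb E[V^{\mathsf{LP}}]\le\frac92\cdot\frac{12}{\delta\gamma}\sum_ac_a\pi_{a,0}\le162\,d\,K(\log_2K)\,U.$$
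Proposition 1 completes the proof. ∎

### 4.2. Tightness of the Guarantee

The product $dL$ in Theorem 2 is necessary for all values of the two parameters.

**Proposition 3.** *For all $d,L\ge1$, no online algorithm guarantees more than a fraction $2/(L(d+1))$ of $\mathbb E[V^{\mathsf{LP}}]$.*

*Proof.* For $L\le2$, use Example 1. For $L\ge3$, Bertrand's postulate gives a prime $n$ with $L/2\le n\le L-1$. Let the resources be the points of the projective plane of order $n$, each with capacity one. For $j=0,\dots,d$, reveal $M_j$ from Example 1, and then request each of the $n^2+n+1$ lines at reward $M_j$.

Each line has $n+1\le L$ points, and any two lines meet. An online algorithm therefore accepts at most one request and earns at most $1$ in expectation. Each point lies on $n+1$ lines, so (1) can put weight $1/(n+1)$ on every line of the best batch. This gives $V^{\mathsf{LP}}\ge n\max_jM_j$. Now let $\epsilon\to0$. ∎

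## 5. Application to Multi-Sided Matching Problems

### 5.1. Model

Fix $d\ge2$. Agents $1,\dots,T$ appear in order. Agent $t$ has a type $\theta_t$, observed on arrival, and a positive integer capacity that may depend on its type. Types are independent, with known distributions of finite support. An agent is *sure* if its type is constant.

A *team* is a non-empty set $f$ of at most $d$ agents. It has a known reward function $r_f\ge0$ of its members' types. A team can be formed at most once, and only in the period when its last member arrives. No agent may belong to more formed teams than its capacity. Absence, incompatibility and deadlines known on arrival are all expressed through zero rewards.

The market is *$d$-sided* if it also satisfies the following conditions:

1. The agents are divided into $d-1$ supply sides and one demand side.
2. Demand agents have capacity one.
3. Every team with a non-zero reward function has one member from each side, and its demand agent arrives last.

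The market of Truong and Wang is the case $d=2$ with unit capacities, after each of their periods is split into a supply period and a demand period. Our guarantees hold without sides, while our hard instances are $d$-sided.

### 5.2. Offline Algorithm and Its Upper Bound

The offline algorithm knows all types and forms a best feasible collection of teams. Truong and Wang bound its reward by a deterministic linear program. The direct extension of that program has one variable for each team and choice of types. Each variable is at most the probability that those members arrive, and each agent's total is at most its arrival probability.

This bound is too weak for large $d$. Give each supply side two unit-capacity agents, each present with probability $1/2$, and add one sure demand agent. Let a team with one present agent from each side earn $1$. Weight $2^{-(d-1)}$ on every such team is feasible and has value $1$, whereas $\mathbb E[V^{\mathsf{OFF}}]=(3/4)^{d-1}$. We therefore use the pathwise bound (1).

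### 5.3. Online Algorithm for Multi-Sided Matching

Create a resource for each agent and each of its types, with the corresponding capacity. After $\theta_t$ is revealed, present, in a fixed order, one request for each team whose last member is $t$ and each assignment of types to that team. The request uses the corresponding resources. It pays the team's reward if the assigned types are the realized ones, and zero otherwise.

Each request uses at most $d$ resources, and its reward depends on at most $d$ signals. The matching algorithm runs $\mathsf{BP}$ on these requests and forms the accepted teams. This is a valid online algorithm, because all requests for teams ending at $t$ are decided before $\theta_{t+1}$ is revealed. The two problems have the same offline reward.

### 5.4. Performance of the Online Algorithm

Theorem 2 applies with $L=d$. For the converse, Proposition 3 is not enough, since one of its two factors is an integrality gap. The next instance loses both factors against the integral prophet.

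**Proposition 4.** *Let $n$ be prime, $d\ge4n$ and $\epsilon\in(0,1)$. There is a $d$-sided market, with sure demand agents and capacities at most $n$, in which $\mathbb E[V^{\mathsf{OFF}}]\ge(1-\epsilon)n^2$ and every online algorithm earns at most $2$ in expectation.*

*Proof.* Two kinds of sure supply agents, each of capacity one, arrive first:

- a *point* for each element of $\mathbb Z_n^2$;
- a *link* $(j,i,k,b)$ for each $j\in[n]$, $1\le i<k\le n$ and $b\in\{0,1\}$.

Then come levels $j=1,\dots,n$, each consisting of rounds $i=1,\dots,n$.

- Level $j$ opens with *key* $j$. This supply agent has capacity $n$, and its type $Y_j$ is distributed as in Example 1.
- Each round has one sure demand agent.
- Each round $i<n$ ends with *coin* $(j,i)$. This supply agent has capacity $n$, and its type $C_{j,i}$ is a fair bit.

The demand agent of round $i$ in level $j$ has one team for each $\sigma\in\{0,1\}^i$. The other members of this team are:

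- keys $1,\dots,j$ and coins $(j,1),\dots,(j,i-1)$;
- the points of the line $\{(x,\,jx+i):x\in\mathbb Z_n\}$;
- the links $(j,i,k,\sigma_i)$ for $k>i$, and the links $(j,k,i,1-\sigma_k)$ for $k<i$.

The team earns $M_j=Y_1\cdots Y_j$ if $\sigma_k=C_{j,k}$ for all $k<i$, and zero otherwise. All other teams earn zero. Call a team *live* if its realized reward is positive. The bit $\sigma_i$ is a guess of the next coin.

*Sides.* Give each key its own side. Group the coins by $i$, the points by their first coordinate, and the links by $i+k$ modulo $n$. With the demand side, this makes $n+(n-1)+n+n+1=4n$ sides. No listed team has two members on one side. Pad each team with private sure agents, arriving at the start, so that it has one member on each of $d$ sides.

*Conflicts.* Teams from different levels share a point, since their lines have different slopes. Teams from the same round share their demand agent.

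Now take live teams from rounds $i<k$ of level $j$. Their lines are disjoint, so the only unit-capacity agent they can share is a link $(j,i,k,\cdot)$. If the earlier team has guess $\sigma_i$, it uses $(j,i,k,\sigma_i)$. The later team uses $(j,i,k,1-C_{j,i})$. They conflict exactly when the earlier guess is wrong.

*Offline reward.* Let $J$ be the largest $j\in\{0,\dots,n\}$ with $M_j>0$. If $J\ge1$, the prophet forms one live team in each round of level $J$ and guesses every coin correctly. These $n$ teams respect all capacities. Since $\mathbb P(J=j)\ge\epsilon^j(1-\epsilon)$,
$$\mathbb E[V^{\mathsf{OFF}}]\ge\sum_{j=1}^n\epsilon^j(1-\epsilon)\cdot n\epsilon^{-j}=(1-\epsilon)n^2.$$

*Online reward.* We may assume that the algorithm forms only live teams. They all belong to one level, so each earns the same reward as the first. That first reward is the current value of the martingale $(M_j)$. Counting it as zero if no team is formed, optional stopping bounds its expectation by $1$.

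A team formed in a round $i<n$ guesses wrongly with conditional probability $1/2$. After a wrong guess, or a team from round $n$, no further live team can be formed. So, given the history up to the first team, the expected number of teams is at most $1+\frac12+\frac14+\cdots=2$. The expected reward is therefore at most $2$. ∎

Let $\rho_d$ be the optimal competitive ratio over all capacitated markets with teams of at most $d$ agents.

**Theorem 3.** *For every $d\ge2$,*
$$\frac1{162\,d(d+1)\log_2(d+1)}\ \le\ \rho_d\ \le\ \frac{128}{d^2}.$$
*For $d\ge8$, the upper bound already holds for $d$-sided markets with sure demand agents and capacities at most $d/4$.*

*Proof.* The lower bound follows from Theorem 2 and Section 5.3. The upper bound is trivial for $d<8$. For $d\ge8$, Bertrand's postulate gives a prime $n$ with $d/8<n\le d/4$. Proposition 4 with $\epsilon\to0$ gives $\rho_d\le2/n^2\le128/d^2$. ∎

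When only one match is allowed, the ratio can be determined exactly.

**Theorem 4.** *Suppose that the platform and the prophet may each form at most one team. Then the optimal competitive ratio is $1/(d+1)$, both for general markets with teams of at most $d$ agents and for $d$-sided markets with unit capacities.*

*Proof.* Let $X_t$ be the largest reward of a team whose last member is $t$. A maximizing team is a certificate, so Theorem 1 gives the guarantee.

For tightness, begin with one sure agent on each supply side. A sure demand agent follows, and its team with these agents earns $1$. Then, for $j=1,\dots,d-1$, an agent of type $Y_j$ arrives on side $j$, followed by a sure demand agent. That demand agent's team contains the $j$ random agents seen so far and the sure agents of the other supply sides, and it earns $M_j$.

Finally, a demand agent of type $Y_d$ arrives. Its team with the $d-1$ random supply agents earns $M_d$. All other teams earn zero. This market reproduces Example 1. ∎

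Deleting the first demand agent from this instance leaves rewarding teams that all contain the agent of type $Y_1$. It follows that no ratio above $1/d$ is possible with unit capacities, even without a limit on the number of teams. Two questions remain open: whether unit capacities allow a ratio of order $1/d$, and whether the logarithm in Theorem 3 can be removed.
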